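\documentclass{amsart}
\usepackage{amssymb,amsmath}
\usepackage{algorithmic,algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\wk}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{abstract}
A plant that outsources a constrained linear-quadratic control problem to the cloud can disguise its data with an isomorphism of control systems. Sultangazin and Tabuada measured the resulting privacy by the dimension of the cloud's uncertainty set, and left open the stabilizer dimension on which it depends. In this paper, we determine the stabilizer for every controllable plant and positive-definite cost, which gives the exact dimension and a sharp lower bound. For finite horizons, and a plant that knows its state, we then propose a protocol of the same order of complexity with larger uncertainty sets, whose dimension we also compute exactly. In the absence of disturbances, all problems in such a set generate identically distributed messages. Finally, we show that, among problems satisfying an explicit regularity condition, no exact protocol based on invertible affine keys, even time-varying ones, achieves a higher dimension. The regular problems contain a nonempty open set when there are at least two states and both the horizon and the number of constraints exceed the combined number of states and inputs.
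\end{abstract}

\title[Normal forms and exact uncertainty sets]{Normal forms and exact uncertainty sets for privacy in control over the cloud}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

\subsection{Motivation}
Constrained optimal control requires an optimization problem to be solved at every sampling instant. A cloud can do this on behalf of a plant, but it then sees the model, the objective and the trajectory. Changes of variables are an attractive remedy, because they are cheap and do not alter the control input.

Sultangazin and Tabuada \cite{ST} developed this idea using isomorphisms of control systems. They showed that isomorphic problems can be made to generate the same messages \cite[Theorem 4.2]{ST}. They also showed that the set of problems which the cloud confuses with a given problem $\Omega$ is a manifold of dimension $\gamma-\dim\cK(\Omega)$ \cite[Proposition 4.7]{ST}. Here $\cK(\Omega)$ is the stabilizer of $\Omega$, and
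\begin{equation}\label{eq:gamma}
\gamma=n(n+1)+m(n+1)+m^2+p(p+1)
\end{equation}
is the dimension of the isomorphism group for $n$ states, $m$ inputs and $p$ outputs.

Three questions remain. The first, posed in the conclusion of \cite{ST}, is to compute $\dim\cK(\Omega)$. The second is whether the messages can be made equally likely, and not only equally possible, for all problems in the uncertainty set. The third is how large an uncertainty set affine transformations can create.

\subsection{Related work}
The work closest to ours concerns the design of transformation-based protocols, attacks on them, and invariants of optimal control problems.

A general framework for disguising optimization problems was proposed in \cite{W}. The method of \cite{ST} was extended to nonlinear model predictive control in \cite{ZLWL}, where privacy is measured by the cardinality and diameter of the uncertainty set. Encodings that raise the dimension and add structured noise are studied in \cite{HWM}.

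Random affine transformations are examined from a cryptographic standpoint in \cite{SBS}, and invariants of transformed quadratic programs are exploited in \cite{BSS}. Hosseinalizadeh et al.\ \cite{HSSM} show that a cloud which knows that the cost has no cross term recovers the poles of the plant, even under time-varying keys. These works exhibit leaks in given schemes. We are not aware of an earlier computation of $\cK(\Omega)$, or of matching upper and lower bounds on the uncertainty set when the handshake is arbitrary.

Several of our tools are classical. Invariants of linear-quadratic problems were studied by Casti \cite{Casti}. Recovery of a finite-horizon cost from optimal behavior is treated in \cite{ZUH}, and Lemma \ref{lem:inverse} is a variant of such results. Modifying a cost by telescoping terms is standard in economic model predictive control \cite{DAR}. Our notion of secrecy follows instance hiding \cite{AFK}, and randomizing over a compact group so that only a maximal invariant remains is standard in statistics \cite{Eaton}. We also use the structure of matrix algebras closed under transposition, for which see \cite{MKKK}.

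\subsection{Contributions}
Consider a controllable plant, a positive-definite quadratic cost with horizon $N$, and $h$ affine constraints. Our contributions are the following.
\begin{enumerate}
\item We show that $\cK(\Omega)$ is an explicit product of orthogonal, unitary and compact symplectic groups (Theorem \ref{th:stab}). The uncertainty set of \cite{ST} therefore has dimension at least $\gamma-m(m-1)/2$, and a refinement of this bound is sharp for every list of controllability indices. The general lower bound in \cite{ST} never exceeds $\gamma-m(m+1)$.
\item For finite $N$, and a plant that knows its state, we give a protocol under which all problems in an uncertainty set generate identically distributed messages in the disturbance-free model (Theorem \ref{th:secrecy}). Isomorphisms drawn independently of the data cannot achieve this in general (Proposition \ref{prop:indep}).
\item We compute the dimension of every uncertainty set of this protocol (Theorem \ref{th:dim}). It equals
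\begin{equation}\label{eq:gammahat}
\hat\gamma=\gamma+p(n-p)+(N+1)n+h+1
\end{equation}
whenever the constraint set is bounded with nonempty interior, and it is always at least $\hat\gamma-1-m(m-1)/2$.
\item We show that, among regular problems (Definition \ref{def:regular}), no exact protocol with invertible affine keys exceeds the dimension $\hat\gamma$, whatever its handshake and even if it changes keys at every step (Theorem \ref{th:converse}). Regular problems contain a nonempty open set if $n\ge2$ and $h,N\ge n+m+1$ (Proposition \ref{prop:open}).
\end{enumerate}

\section{Problem Definition}\label{sec:problem}

\subsection{Plant dynamics and control objective}
We use the model of \cite{ST}, with affine terms written out. Put $z=(x,u)\in\R^n\times\R^m$. The plant is
\begin{equation}
\Sigma:\qquad x_{k+1}=f(z_k)=Ax_k+Bu_k+c,\qquad y_k=Cx_k+d\in\R^p,
\end{equation}
where $(A,B)$ is controllable, $B$ is injective and $C$ is surjective. The cost and the constraints are
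\begin{equation}
J=\sum_{i=0}^N(z_i-z_i^*)^TM(z_i-z_i^*),\qquad g(z_i)=Dz_i+e\le0\quad(0\le i\le N).
\end{equation}
Here $M$ is symmetric positive definite, $z_i^*=(x_i^*,u_i^*)$ is the reference, and $D=[D_x\ D_u]$ has $h\ge0$ rows, all nonzero. The horizon $N$ is finite, except in Remark \ref{rem:conv}.

The parameters $(A,B,c,C,d,M,z^*,D,e,x_0)$ range over an open subset $\cP$ of a Euclidean space. If the constraints are feasible from $x_0$, there is a unique optimal trajectory $z_0,\dots,z_N$. We then identify the point of $\cP$ with the \emph{quadruple} $\Omega=(\Sigma,J,g,\{z_k\})$. Dimensions refer to immersed submanifolds of $\cP$.

Let $\pi_k(x)$ be the first optimal input for the problem restricted to times $k,\dots,N$ and started at $x$. It is defined whenever that problem is feasible, and $u_k=\pi_k(x_k)$. When the constraints are removed, we denote the optimal policies, which are affine, by $\pi_k^0$, and the optimal trajectory from $x_0$ by $\hat z_0,\dots,\hat z_N$.

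We neglect observer transients. Thus the plant knows $x_k$, which the decoding step of \cite{ST} also requires, and the cloud knows the encoded state. Observability, assumed in \cite{ST}, is omitted because feedback does not preserve it \cite[Remark 4]{HSSM}. It is an open condition, so imposing it changes none of the dimensions below.

\subsection{Attack model and privacy objectives}
The cloud follows the protocol, records all messages, and has unlimited computing power. A \emph{key} is a map
\begin{equation}\label{eq:key}
L(x,u)=(Px+a,\ Fx+Gu+b),\qquad P,\ G\text{ invertible}.
\end{equation}
We write $L^x(x)=Px+a$, and $\bar L$ for the linear part of $L$. Keys form a Lie group $\cG_{n,m}$ of dimension $n(n+1)+m(n+1)+m^2$.

\begin{definition}\label{def:protocol}
In an \emph{affine protocol}, at each time $k=0,\dots,N$ the plant sends a message $\tau_k$ and selects a key $L_k$. Both may depend in any way on $\Omega$ and on private randomness. The plant then measures its state $x$ and sends $\tilde x=L_k^x(x)$. The cloud returns $\tilde u=\rho_k(\tilde x)$, where the function $\rho_k$ is determined by the earlier messages, including $\tau_k$. The plant applies the input $u$ with $L_k(x,u)=(\tilde x,\tilde u)$.

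The protocol is \emph{exact} if this gives $u=\pi_k(x)$ for every $x$ in the domain of $\pi_k$. The \emph{transcript} is $(\tau_k,L_kz_k)_{k=0}^N$. The \emph{uncertainty set} of a transcript consists of the quadruples that can generate it.
\end{definition}

Exactness is required at all feasible states, and not only at the predicted one, because the cloud is meant to provide feedback. We address three problems.

\begin{problem}\label{pr:1}
What is the exact dimension of the uncertainty set for the protocol of \cite{ST}?
\end{problem}

\begin{problem}\label{pr:2}
Can an equally light protocol have larger uncertainty sets, on each of which the distribution of the transcript is constant?
\end{problem}

\begin{problem}\label{pr:3}
How large can an uncertainty set of an exact affine protocol be?
\end{problem}

Section \ref{sec:solve} solves the first two problems, and solves the third for regular quadruples. The necessary transformations are introduced in Section \ref{sec:iso}.

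\section{Isomorphisms and weak isomorphisms of control problems}\label{sec:iso}

An \emph{isomorphism} \cite{ST} is a pair $\psi=(L,S)$ consisting of a key and an invertible affine map $S$ of $\R^p$. It sends $\Omega$ to the quadruple $\Omega'=\psi_*\Omega$ defined by
\begin{gather*}
f'\circ L=L^x\circ f,\qquad C'L^x(x)+d'=S(Cx+d),\qquad g'\circ L=g,\\
\bar L^TM'\bar L=M,\qquad z_i^{*\prime}=Lz_i^*,\qquad z_i'=Lz_i.
\end{gather*}
Isomorphisms form a Lie group of dimension $\gamma$. We write $[\Omega]$ for the orbit of $\Omega$ and $\cK(\Omega)$ for its stabilizer. The protocol of \cite{ST} is the exact affine protocol in which $\tau_0$ consists of the plant, cost and constraints of $\psi_*\Omega$, and $L_k=L$ for all $k$. Its uncertainty set is $[\Omega]$.

An isomorphism can always make $M=I$. Indeed, $\bar L^T\bar L=M$ if we use Cholesky factorization to choose
\begin{equation}\label{eq:chol}
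G^TG=M_{uu},\qquad F=G^{-T}M_{ux},\qquad P^TP=M_{xx}-F^TF.
\end{equation}
Moreover, $\bar L$ preserves $\{0\}\times\R^m$. If it is a multiple of an orthogonal matrix, it also preserves the orthogonal complement. Hence, for $t>0$,
\begin{equation}\label{eq:orth}
\bar L^T\bar L=t^2I\quad\Longrightarrow\quad \bar L=t\diag(U,V),\quad U\in O(n),\ V\in O(m).
\end{equation}

Isomorphisms retain information that the cloud does not need. The next notion discards it.

\begin{definition}
A \emph{weak isomorphism} from $\Omega\in\cP$ to $\Omega'\in\cP$ is a triple $(L,\alpha,\Lambda)$, where $L$ is a key, $\alpha>0$, and $\Lambda$ is an $h\times h$ permutation matrix times a positive diagonal matrix, such that
\begin{equation}\label{eq:weak}
f'\circ L=L^x\circ f,\quad \bar L^TM'\bar L=\alpha M,\quad g'\circ L=\Lambda g,\quad \hat z_i'=L\hat z_i\ \ (0\le i\le N).
\end{equation}
The equivalence class of $\Omega$ under weak isomorphism is denoted by $\wk\Omega$.
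\end{definition}

Clearly $[\Omega]\subset\wk\Omega$. The output map does not appear in \eqref{eq:weak}, and the reference appears only through $\hat z$. To describe the latter freedom, let $\cT$ be the space of sequences $(z_0,\dots,z_N)$ with zero initial state and $x_{i+1}=Ax_i+Bu_i$ for $i<N$. Let $\cT^\perp$ be its orthogonal complement for the inner product $\sum_iz_i^TMz_i'$.

\begin{lemma}\label{lem:ref}
Fix $f$, $M$, $g$ and $x_0$.
\begin{enumerate}
\item[(a)] Two references yield the same $\hat z$ if and only if their difference lies in $\cT^\perp$. In that case they yield the same policies $\pi_k$.
\item[(b)] Every sequence of $N+1$ states is the sequence of state components of exactly one element of $\cT^\perp$. If $M=I$, the elements of $\cT^\perp$ are the sequences
\begin{equation}\label{eq:perp}
(\lambda_i-A^T\lambda_{i+1},\ -B^T\lambda_{i+1})_{i=0}^N,\qquad \lambda_0,\dots,\lambda_N\in\R^n,\quad\lambda_{N+1}=0.
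\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
The sequence $\hat z$ is the orthogonal projection of $z^*$ onto the set of solutions starting at $x_0$, which is a translate of $\cT$. This gives the equivalence in (a). If two references differ by $w\in\cT^\perp$, their costs over times $k,\dots,N$ differ by a constant plus a multiple of $\sum_{i\ge k}w_i^TMz_i$. The difference of two solutions with the same state at time $k$, extended by zeros to earlier times, lies in $\cT$. So this sum depends only on the state at time $k$, and the minimizers agree.

For (b), first let $M=I$. The inner product of \eqref{eq:perp} with an element of $\cT$ telescopes to $\lambda_0^Tx_0=0$. The map from $(\lambda_i)$ to the state components of \eqref{eq:perp} is block triangular with identity diagonal, hence bijective. Since $\dim\cT^\perp=(N+1)n$, both claims follow. The general case reduces to this one by \eqref{eq:chol}, which acts on state components through the invertible matrix $P$.
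\end{proof}

\begin{lemma}\label{lem:policy}
If $(L,\alpha,\Lambda)$ is a weak isomorphism from $\Omega$ to $\Omega'$, then $L$ maps the graph of $\pi_k$ onto the graph of $\pi_k'$ for every $k$. In particular, if $\Omega$ is feasible, then so is $\Omega'$, and $z_k'=Lz_k$.
\end{lemma}
\begin{proof}
If $z^{*\prime}=Lz^*$, the two problems differ by a change of variables, a positive multiple of the cost, and a reordering and positive scaling of the constraints, so the claim holds. In general, $Lz^*$ and $z^{*\prime}$ yield the same unconstrained trajectory $L\hat z$, and Lemma \ref{lem:ref}(a) applies.
\end{proof}

\begin{definition}
A quadruple is \emph{normal} if $M=I$, $x_0=0$, $z_i^*=(0,v_i)$ with $v_N=0$, the rows of $D$ have unit length, and
\[
\nu=\Big(|c|^2+|e|^2+\sum_i|v_i|^2\Big)^{1/2}\in\{0,1\}.
\]
Its \emph{normal data} are $\omega=(A,B,c,D,e,(v_i))$.
\end{definition}

Let $\cC$ be the compact group of triples $(U,V,\Pi)$ with $U\in O(n)$, $V\in O(m)$ and $\Pi$ an $h\times h$ permutation matrix. It acts on normal data by
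\[
(U,V,\Pi)\cdot\omega=\big(UAU^T,\ UBV^T,\ Uc,\ \Pi D\diag(U,V)^T,\ \Pi e,\ (Vv_i)\big).
\]

\begin{lemma}\label{lem:normal}
\begin{enumerate}
\item[(a)] Every quadruple is weakly isomorphic to a normal one. The key and the normal data can be computed in $O(n^3+(N+h)n^2)$ operations.
\item[(b)] The weak isomorphisms between normal quadruples with data $\omega$ and $\omega'$ are exactly the triples $(t\diag(U,V),t^2,t\Pi)$ with $(U,V,\Pi)\cdot\omega=\omega'$, where $t=1$ if $\nu=1$, and $t>0$ is arbitrary if $\nu=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), perform the following steps, each on the result of the previous one.
\begin{enumerate}
\item Make $M=I$ and $x_0=0$, using \eqref{eq:chol} and a translation.
\item Compute $\lambda_i=x_i^*+A^T\lambda_{i+1}$ backwards from $\lambda_{N+1}=0$, and replace $z_i^*$ by $(0,v_i)$ with $v_i=u_i^*+B^T\lambda_{i+1}$. By Lemma \ref{lem:ref}, $\hat z$ is unchanged.
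\item Translate the input by $-v_N$, and scale each constraint so that its row of $D$ has unit length.
\item If $\nu>0$, divide $c$, $e$ and all $v_i$ by $\nu$. This is the weak isomorphism $(\nu^{-1}I,\nu^{-2},\nu^{-1}I)$.
\end{enumerate}
The operation count follows from $m\le n$.

For (b), let $(L,\alpha,\Lambda)$ be a weak isomorphism and put $t=\sqrt\alpha$. Since both initial states vanish, $a=0$. By \eqref{eq:orth}, $\bar L=t\diag(U,V)$. The references $Lz^*$ and $z^{*\prime}$ have zero state components and yield the same unconstrained trajectory, so they coincide by Lemma \ref{lem:ref}. Thus $v_i'=tVv_i+b$, and taking $i=N$ gives $b=0$.

The condition on $f$ now reads $A'=UAU^T$, $B'=UBV^T$, $c'=tUc$. Comparing row lengths in $D'\bar L=\Lambda D$ gives $\Lambda=t\Pi$, and hence $e'=t\Pi e$. Therefore $\nu'=t\nu$. Either $\nu=\nu'=t=1$, or $c$, $e$ and all $v_i$ vanish. In both cases $\omega'=(U,V,\Pi)\cdot\omega$. The converse follows by substitution in \eqref{eq:weak}.
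\end{proof}

\section{Solving the privacy problems}\label{sec:solve}

\subsection{Enforcing privacy}
Lemma \ref{lem:normal} reduces weak isomorphism to the action of a compact group, which has an invariant probability measure. This leads to the following protocol.

\begin{algorithm}[H]
\caption{Communication through a normal form}\label{alg}
\begin{algorithmic}[1]
\item[] \textbf{\textit{Handshaking}}
\STATE Plant: Compute the key $L'$ and the normal data $\omega$ of Lemma \ref{lem:normal}(a).
\STATE Plant: Draw $(U,V,\Pi)$ from the Haar probability measure on $\cC$.
\STATE Plant: Send $\tilde\omega=(U,V,\Pi)\cdot\omega$ and store $L=\diag(U,V)\circ L'$.
\item[] \textbf{\textit{Execution at time $k$}}
\STATE Plant: Send $\tilde x_k=L^x(x_k)$.
\STATE Cloud: Return $\tilde u_k=\tilde\pi_k(\tilde x_k)$, where $\tilde\pi_k$ is the optimal policy for $\tilde\omega$.
\STATE Plant: With $L$ written as in \eqref{eq:key}, apply $u_k=G^{-1}(\tilde u_k-Fx_k-b)$.
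\end{algorithmic}
\end{algorithm}

A Haar orthogonal matrix is obtained by applying Gram--Schmidt to a Gaussian matrix. The handshake therefore costs the plant $O(n^3+(N+h)n^2)$ operations, the same order as applying an isomorphism to the data. Each execution step costs it $O(n^2)$.

\begin{theorem}\label{th:secrecy}
Algorithm \ref{alg} is an exact affine protocol. Weakly isomorphic quadruples, and in particular isomorphic ones, generate identically distributed transcripts. The uncertainty set of every transcript generated by $\Omega$ is exactly $\wk\Omega$.
\end{theorem}
\begin{proof}
The key $L$ is part of a weak isomorphism from $\Omega$ to a normal quadruple with data $\tilde\omega$. Lemma \ref{lem:policy} gives exactness. It also shows that $(Lz_k)$ is the optimal trajectory for $\tilde\omega$ from the state $0$. Hence the transcript contains $\tilde\omega$ and is a function of it.

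Let $\omega$ and $\omega'$ be the normal data computed from $\Omega$ and $\Omega'$. By Lemma \ref{lem:normal}(b), $\Omega'\in\wk\Omega$ if and only if $\omega'=\chi_0\cdot\omega$ for some $\chi_0\in\cC$. In that case $\chi\cdot\omega'=(\chi\chi_0)\cdot\omega$, and $\chi\chi_0$ is Haar distributed whenever $\chi$ is. So the two quadruples have the same possible transcripts, with the same distribution. Otherwise the orbits $\cC\cdot\omega$ and $\cC\cdot\omega'$ are disjoint, and the quadruples share no transcript.
\end{proof}

The key in Algorithm \ref{alg} depends on the data. The next result shows that spreading a data-independent key more widely is no substitute.

\begin{proposition}\label{prop:indep}
Suppose that the states $x_0,x_1,x_2$ of $\Omega$ are not collinear, and let $q\ge1$ be an integer. There are $2q$ quadruples in $[\Omega]$ with the following property. For any distribution of an isomorphism $\psi$ drawn independently of the data, the cloud in the protocol of \cite{ST} can tell some two of them apart with both error probabilities at most $1/q$.
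\end{proposition}
\begin{proof}
Put $\xi=x_1-x_0$ and $\eta=x_2-x_0$. For $1\le j\le q$, changes of state coordinates give quadruples $\Omega_j$ and $\Omega_j'$ in which this pair becomes $(\xi,\eta+3j\xi)$ and $(\xi+3j\eta,\eta)$, respectively. For each invertible $P$, the triangle inequality shows that $|P(\eta+3j\xi)|\le|P\xi|$ for at most one $j$. Hence, for some $j$, the event $|\tilde x_2-\tilde x_0|\le|\tilde x_1-\tilde x_0|$ has probability at most $1/q$ under $\Omega_j$. By symmetry, its complement has probability at most $1/q$ under some $\Omega_l'$.
\end{proof}

\subsection{Quantifying privacy}
We now compute the dimensions of $[\Omega]$ and $\wk\Omega$. We use the standard fact that an orbit of a smooth Lie group action is an immersed submanifold, whose dimension is that of the group minus that of the stabilizer \cite[Chapter 21]{Lee}.

\subsubsection{Preliminaries: groups of orthogonal symmetries}
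For a set $\cX$ of $n\times n$ matrices and a set $\cW\subset\R^n$, define
\[
O(\cX,\cW)=\{U\in O(n):\ UX=XU\text{ for all }X\in\cX,\ Uw=w\text{ for all }w\in\cW\}.
\]
Let $\cA$ be the unital algebra generated by the elements of $\cX$ and their transposes. The orthogonal complement of an $\cA$-invariant subspace is invariant. We can therefore decompose
\begin{equation}\label{eq:decomp}
(\operatorname{span}\cA\cW)^\perp\cong E_1^{q_1}\oplus\dots\oplus E_r^{q_r}
\end{equation}
orthogonally, where the $E_j$ are pairwise non-isomorphic irreducible $\cA$-modules. By Schur's lemma and the Frobenius theorem, $\mathbb D_j=\operatorname{End}_{\cA}(E_j)$ is $\R$, $\mathbb C$ or $\mathbb H$. Let $U(q;\mathbb D)$ denote $O(q)$, $U(q)$ or the compact group $Sp(q)$ in these three cases.

\begin{lemma}\label{lem:structure}
The group $O(\cX,\cW)$ is isomorphic to $\prod_jU(q_j;\mathbb D_j)$. Its dimension is
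\begin{equation}\label{eq:sigma}
\sigma(\cX,\cW)=\sum_{\mathbb D_j=\R}\frac{q_j(q_j-1)}2+\sum_{\mathbb D_j=\mathbb C}q_j^2+\sum_{\mathbb D_j=\mathbb H}q_j(2q_j+1).
\end{equation}
\end{lemma}
\begin{proof}
An orthogonal matrix that commutes with $X$ commutes with $X^T$. So the elements of $O(\cX,\cW)$ are the maps that equal the identity on $\operatorname{span}\cA\cW$ and are orthogonal module automorphisms of \eqref{eq:decomp}.

A symmetric endomorphism of an irreducible module is a real scalar, since its eigenspaces are submodules. Applying this to $T^TT$ shows that every isomorphism $T$ between irreducible summands is a multiple of an isometry. We may thus identify the copies of $E_j$ isometrically. A module endomorphism of \eqref{eq:decomp} is then a list of $q_j\times q_j$ matrices over the $\mathbb D_j$.

In $\mathbb D_j$, symmetric elements are real. Skew-symmetric elements have nonpositive real square, and so are purely imaginary. Hence transposition is conjugation on $\mathbb D_j$, and the orthogonal endomorphisms are the lists of unitary matrices. Adding the dimensions of the factors gives \eqref{eq:sigma}.
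\end{proof}

Passing to the Lie algebra, $\sigma(\cX,\cW)$ is also the dimension of the space of skew-symmetric matrices that commute with $\cX$ and annihilate $\cW$. It can thus be found by one rank computation.

Let $\kappa_1,\dots,\kappa_m$ be the controllability indices of $(A,B)$, which keys do not change. Let $\mu_j$ be the number of indices equal to $j$, and put
\begin{equation}
\beta=\sum_j\frac{\mu_j(\mu_j-1)}2\le\frac{m(m-1)}2.
\end{equation}

\begin{lemma}\label{lem:bound}
A matrix $U\in O(n)$ commutes with $BB^T$ if and only if $UB=BV$ for some $V\in O(m)$. This $V$ is unique, and $\diag(U,V)$ fixes $(x,u)$ if and only if $U$ fixes $x$ and $Bu$. If $\cX$ contains $A$ and $BB^T$, then $\sigma(\cX,\cW)\le\beta$.
\end{lemma}
\begin{proof}
If $UB=BV$ with $V$ orthogonal, then $UBB^TU^T=BB^T$. Conversely, if $U$ commutes with $BB^T$, it preserves $\im B$, so $UB=BV$ for a unique $V$. Then $BVV^TB^T=BB^T$, and injectivity of $B$ gives $VV^T=I$. Injectivity also shows that $Vu=u$ if and only if $UBu=Bu$.

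If $U$ also commutes with $A$, then $UA^iB=A^iBV$ for all $i$. By controllability, the homomorphism $U\mapsto V$ is injective. The same identity shows that $V$ preserves the nested subspaces
\[
\mathcal U_j=\{u:\ A^jBu\in\im[B\ AB\ \cdots\ A^{j-1}B]\},\qquad \mathcal U_0=\{0\}.
\]
The dimension of $\mathcal U_j$ is the number of indices $\kappa_i\le j$. Being orthogonal, $V$ preserves each $\mathcal U_j\cap\mathcal U_{j-1}^\perp$, which has dimension $\mu_j$. So $O(\cX,\cW)$ embeds in $\prod_jO(\mu_j)$.
\end{proof}

\subsubsection{Main results}
For a set $\mathcal Z\subset\R^{n+m}$, write
\[
\cW(\mathcal Z)=\{c\}\cup\{x:(x,u)\in\mathcal Z\}\cup\{Bu:(x,u)\in\mathcal Z\}.
\]
Using \eqref{eq:chol}, a translation, and a change of output coordinates, we can bring any quadruple by an isomorphism to the form
\begin{equation}\label{eq:centered}
M=I,\qquad z_0=0,\qquad d=0,\qquad CC^T=I.
\end{equation}
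This leaves the orbit unchanged and conjugates the stabilizer. The next theorem therefore solves Problem \ref{pr:1} for all quadruples.

\begin{theorem}\label{th:stab}
Let $\Omega$ satisfy \eqref{eq:centered}. Let $\mathcal Z$ consist of the reference points $z_i^*$, the trajectory points $z_i$ and the rows of $D$. Put $\cX=\{A,BB^T,C^TC\}$ and $\cW=\cW(\mathcal Z)$. Then, in the notation of \eqref{eq:decomp},
\[
\cK(\Omega)\cong\prod_jU(q_j;\mathbb D_j),\qquad \dim[\Omega]=\gamma-\sigma(\cX,\cW)\ge\gamma-\beta.
\]
For every list of controllability indices, the bound is attained by a quadruple with $p=m$ and $h=0$. The stabilizer is trivial if the states $x_k$ affinely span $\R^n$, or if $D_x$ has rank $n$.
\end{theorem}
\begin{proof}
Let $(L,S)\in\cK(\Omega)$. Since $L$ fixes $z_0=0$ and preserves $M=I$, \eqref{eq:orth} gives $L=\diag(U,V)$. The remaining conditions for membership in $\cK(\Omega)$ are that $L$ fixes every element of $\mathcal Z$, that $S$ is linear, and that
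\[
UA=AU,\qquad UB=BV,\qquad Uc=c,\qquad SC=CU.
\]
The last equation forces $S=CUC^T$ and $SS^T=CUU^TC^T=I$. Hence $U^TC^TCU=C^TC$. Conversely, if $U$ commutes with $C^TC$, then $S=CUC^T$ satisfies $SC=CU$, and is therefore orthogonal. Together with Lemma \ref{lem:bound}, this shows that $(L,S)\mapsto U$ is an isomorphism from $\cK(\Omega)$ onto $O(\cX,\cW)$. Lemmas \ref{lem:structure} and \ref{lem:bound} give the displayed claims. Under either of the last two hypotheses of the theorem, $\cW$ spans $\R^n$, so $U=I$.

For sharpness, take $m$ chains of delays of lengths $\kappa_1,\dots,\kappa_m$, each with its own input and with its last state as output. Set $M=I$, $h=0$, and let $c$, $d$, $z^*$ and $x_0$ vanish. Mixing the $\mu_j$ chains of length $j$ by an orthogonal matrix fixes this quadruple. Hence $\cK(\Omega)$ contains $\prod_jO(\mu_j)$, which has dimension $\beta$.
\end{proof}

In particular, $\dim[\Omega]=\gamma$ whenever the controllability indices are distinct, whatever the cost, constraints and trajectory.

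\begin{remark}\label{rem:conv}
The proof applies unchanged when $N=\infty$, and when the trajectory is indexed by all $k\ge0$. In \cite{ST} the cost matrix acts on the lifted vector $(x,1,u)$. If all its entries are regarded as data, a stabilizing key must preserve a strictly convex quadratic function of $z$, that is, its Hessian and its minimizer. The theorem then holds with this minimizer added to $\mathcal Z$.
\end{remark}

We turn to Algorithm \ref{alg}. Together with Theorem \ref{th:secrecy}, the next result solves Problem \ref{pr:2}.

\begin{theorem}\label{th:dim}
Let $\Omega$ be any quadruple. In a normal quadruple weakly isomorphic to $\Omega$, let $\mathcal Z$ consist of the reference points and the rows of $D$, and put
\[
\delta(\Omega)=\sigma\big(\{A,BB^T\},\cW(\mathcal Z)\big)+1-\nu.
\]
Then, with $\hat\gamma$ as in \eqref{eq:gammahat}, the uncertainty set $\wk\Omega$ is an immersed submanifold of dimension
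\[
\dim\wk\Omega=\hat\gamma-\delta(\Omega)\ge\hat\gamma-\beta-1.
\]
If $[D\ e]$ has rank $n+m+1$, then $\delta(\Omega)=0$. This holds, in particular, if $\{g\le0\}$ is bounded and has nonempty interior.
\end{theorem}
\begin{proof}
With all other parameters fixed, the map from $(u_i^*)$ to the input components $(\hat u_i)$ of $\hat z$ is affine. It is injective by Lemma \ref{lem:ref}, hence bijective, and it depends smoothly on the other parameters. We may thus use $(\hat u_i)$ as coordinates in place of $(u_i^*)$. Then $\cP$ is the product of the manifold of tuples $(f,M,g,\hat z)$ and the manifold of tuples $((x_i^*),C,d)$. The second factor has dimension $(N+1)n+p(n+1)$.

The triples $(L,\alpha,\Lambda)$ form a Lie group of dimension $\dim\cG_{n,m}+1+h$. It acts smoothly on the first factor by \eqref{eq:weak}, and $\wk\Omega$ is the product of an orbit with the whole second factor. Since
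\[
\dim\cG_{n,m}+1+h+(N+1)n+p(n+1)=\hat\gamma,
\]
it remains to show that the stabilizer has dimension $\delta(\Omega)$.

We compute it at a normal quadruple, using Lemma \ref{lem:normal}(b). The elements with $\Pi=I$ form a subgroup of finite index. By Lemma \ref{lem:bound}, this subgroup is isomorphic to $O(\{A,BB^T\},\cW(\mathcal Z))$ if $\nu=1$, and to the product of that group with the scalings $t>0$ if $\nu=0$. This proves the formula, and Lemma \ref{lem:bound} gives the inequality.

The rank of $[D\ e]$ is invariant under weak isomorphism. If it is $n+m+1$, then in normal form the rows of $D_x$ span $\R^n$ and $e\ne0$. So $\sigma=0$ and $\nu=1$. Finally, let $\{g\le0\}$ be bounded with nonempty interior. Boundedness forces $D$ to be injective. Also $e\notin\im D$, since otherwise the set would be a translated cone.
\end{proof}

For example, let $n=4$, $m=p=2$, $\kappa_1=\kappa_2=2$ and $N=20$, with distinct upper and lower bounds on every state and input, so that $h=12$. The general lower bound of \cite{ST} is $34$, and the exact dimension for their protocol is $40$. For Algorithm \ref{alg} it is $141$.

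\subsection{Limits of privacy}
We now consider Problem \ref{pr:3}. Some restriction on the quadruples is unavoidable. For instance, without constraints the plant can build $\pi_k^0$ into a time-varying key and have the cloud return zero.

A \emph{piece} of a partially defined map $\rho$ from $\R^n$ to $\R^m$ is the graph of an affine map that agrees with $\rho$ on a nonempty open set. It is an $n$-dimensional affine subspace of $\R^{n+m}$. Distinct pieces come from disjoint open sets, so every map has at most countably many pieces. Let $H_j$ denote the hyperplane $\{g_j=0\}$.

\begin{definition}\label{def:regular}
A quadruple is \emph{regular} if:
\begin{enumerate}
\item[(R1)] the points $z_0,\dots,z_{N-1}$ affinely span $\R^{n+m}$;
\item[(R2)] for every $k$, the graph of $\pi_k^0$ is a piece of $\pi_k$, and each $H_j$ is the affine hull of finitely many pieces of $\pi_k$;
\item[(R3)] some $n+m+1$ of the $H_j$ are the facet hyperplanes of a simplex;
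\item[(R4)] after an isomorphism that makes $M=I$, the matrix $A$ is invertible, and every symmetric matrix that commutes with both $B^TB$ and $B^TA^T(I+BB^T)^{-1}AB$ is scalar.
\end{enumerate}
\end{definition}

Condition (R1) is persistent excitation, and (R2) says that every constraint shows in every policy. All four conditions are invariant under weak isomorphism, by Lemma \ref{lem:policy} (applied with and without constraints) and \eqref{eq:orth}. Condition (R4) serves to identify the cost.

\begin{lemma}\label{lem:inverse}
Let $N\ge\max\{n,2\}$, and let $\Omega$ satisfy $M=I$ and {\rm(R4)}. If $\Omega'$ has the same $f$ and the same policies $\pi_0^0,\dots,\pi_N^0$, then $M'=\alpha I$ for some $\alpha>0$.
\end{lemma}
\begin{proof}
The gain of $\pi_N^0$ is $0=-(M_{uu}')^{-1}M_{ux}'$, so $M'=\diag(Q,R)$. For $1\le s\le N$, let $K_s$ be the common gain at time $N-s$, and put $A_s=A+BK_s$. Let $Y_s$ and $Y_s'$ be the symmetric matrices of the quadratic parts of the two unconstrained value functions at time $N-s+1$. Dynamic programming gives
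\begin{align*}
Y_1&=I,& Y_{s+1}&=I+A^TY_sA_s,& K_s&=-B^TY_sA_s,\\
Y_1'&=Q,& Y_{s+1}'&=Q+A^TY_s'A_s,& RK_s&=-B^TY_s'A_s.
\end{align*}
Since $(I+BB^TY_s)A_s=A$, each $A_s$ is invertible. Hence $B^TY_s'=RB^TY_s$. It follows that $RB^TY_sB$ is symmetric, so $R$ commutes with $B^TY_sB$. We have $Y_1=I$ and $Y_2=I+A^T(I+BB^T)^{-1}A$, so (R4) gives $R=\alpha I$.

The symmetric matrices $\Delta_s=Y_s'-\alpha Y_s$ therefore satisfy $\Delta_sB=0$ for $1\le s\le N$. Consequently $\Delta_{s+1}=\Delta_1+A^T\Delta_sA$, and $\Delta_{s+1}-\Delta_s=(A^T)^s\Delta_1A^s$. Multiplying by $B$ and using the invertibility of $A$, we get $\Delta_1A^sB=0$ for $0\le s\le N-1$. By controllability $\Delta_1=0$, that is, $Q=\alpha I$.
\end{proof}

\begin{theorem}\label{th:converse}
For every exact affine protocol and every transcript, the regular quadruples in the uncertainty set lie in countably many weak isomorphism classes. Consequently, every submanifold of the uncertainty set that consists of regular quadruples has dimension at most $\hat\gamma$. At every regular quadruple, Algorithm \ref{alg} attains the dimension $\hat\gamma$, while the protocol of \cite{ST} attains $\gamma$.
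\end{theorem}
\begin{proof}
The transcript determines the functions $\rho_0,\dots,\rho_N$. For each regular $\Omega$ in its uncertainty set, choose keys $L_0,\dots,L_N$ with which $\Omega$ generates it. Define the \emph{signature} of $\Omega$ to be the indexed family of sets
\[
L_k(\operatorname{graph}\pi_k^0),\qquad L_k(\{g_j\le0\}),\qquad 0\le k\le N,\quad 1\le j\le h.
\]
By exactness, $L_k$ maps the graph of $\pi_k$ into that of $\rho_k$. In view of \eqref{eq:key}, it maps pieces to pieces. By (R2), each set in the signature is either a piece of $\rho_k$ or a half-space bounded by the affine hull of finitely many pieces of $\rho_k$. So only countably many signatures occur. We show that quadruples $\Omega$ and $\Omega'$ with the same signature are weakly isomorphic.

Put $T_k=(L_k')^{-1}L_k$. Each $T_k$ maps $H_j$ onto $H_j'$, so $T_0^{-1}T_k$ preserves every $H_j$. It thus fixes the vertices of the simplex in (R3), and is the identity. Hence all the $T_k$ equal one key $T$. Since the transcripts agree, $Tz_k=z_k'$ for all $k$.

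Replace $\Omega$ by its image under the isomorphism $(T,I)$. The two quadruples now have the same trajectory, the same half-spaces and the same unconstrained policies. The affine maps $f$ and $f'$ agree at $z_0,\dots,z_{N-1}$, so $f=f'$ by (R1). Equality of the half-spaces gives $g'=\Lambda g$ with $\Lambda$ positive diagonal. Condition (R1) also implies $N\ge n+m+1$. Lemma \ref{lem:inverse}, applied after a common isomorphism that makes $M=I$, therefore gives $M'=\alpha M$. Finally $\hat z'=\hat z$, because $f$, $x_0$ and the $\pi_k^0$ agree. This is \eqref{eq:weak}.

By Theorem \ref{th:dim}, each class has dimension at most $\hat\gamma$. A countable union of classes has Hausdorff dimension at most $\hat\gamma$, so it contains no submanifold of higher dimension. Lastly, (R3) implies that $[D\ e]$ has rank $n+m+1$. The final claim then follows from Theorems \ref{th:secrecy}, \ref{th:stab} and \ref{th:dim}.
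\end{proof}

It remains to show that regular quadruples are not exceptional.

\begin{proposition}\label{prop:open}
If $n\ge2$ and $h,N\ge n+m+1$, the regular quadruples contain a nonempty open subset of $\cP$.
\end{proposition}
\begin{proof}
We work in the connected space of all parameters with $M$ positive definite, without the rank conditions that define $\cP$. On this space the policies $\pi_k^0$ and the trajectory $\hat z$ are real-analytic functions of the parameters.

\emph{Step 1: a base point.} Choose a polytope $\{x:D_xx+e\le0\}\subset\R^n$ with exactly $h$ facets and with $0$ in its interior. Choose $D_u$ so that any $m$ of its rows are independent. Let $\mathcal I$ consist of all singletons $\{j\}$ and, if $m\ge2$, of all pairs $\{j,l\}$ whose facets meet in a face of dimension $n-2$. For $I\in\mathcal I$, the rows of $D_x$ indexed by $I$ are independent. Exactly the inequalities indexed by $I$ are tight at a relative interior point of the corresponding face.

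Set $M=I$, and let $A$, $B$, $c$, $z^*$ and $x_0$ vanish. Then $f=0$, $\pi_k^0=0$ and $g(0)<0$. Write $s^k(x)=g(x,\pi_k^0(x))$. The following properties hold at this point:
\begin{enumerate}
\item[(i)] $\hat z$ satisfies all constraints strictly;
\item[(ii)] for all $k$ and $I\in\mathcal I$, the affine map $s_I^k:\R^n\to\R^I$ is onto, and it has a zero $\xi_{k,I}$ such that the unconstrained optimal trajectory starting there at time $k$ satisfies strictly all constraints other than those indexed by $I$ at time $k$;
\item[(iii)] any $m$ rows of $D_u$ are independent.
\end{enumerate}
A zero of a surjective affine map persists under small perturbations. So (i)--(iii) hold on an open neighborhood $\mathcal N$ of the base point.

\emph{Step 2: {\rm(R2)} holds on $\mathcal N$.} By (i), the problem is feasible, $z=\hat z$, and $\pi_k=\pi_k^0$ near $x_k$. Thus the graph of $\pi_k^0$ is a piece of $\pi_k$.

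Fix $k$. If the constraints after time $k$ are ignored, the cost of applying $u$ at $x$ and continuing optimally is $(u-\pi_k^0(x))^TR_k(u-\pi_k^0(x))$ plus a function of $x$, with $R_k$ positive definite. For $I\in\mathcal I$, let $E_I$ be formed by the rows of $D_u$ indexed by $I$. It has full row rank by (iii). Define
\[
\lambda_I(x)=(E_IR_k^{-1}E_I^T)^{-1}s_I^k(x),\qquad u_I(x)=\pi_k^0(x)-R_k^{-1}E_I^T\lambda_I(x).
\]
Then $g_j(x,u_I(x))=0$ for all $x$ and all $j\in I$. By (ii), the points near $\xi_{k,I}$ with $\lambda_I(x)>0$ form a nonempty open set. At such a point, $u_I(x)$ satisfies the Karush--Kuhn--Tucker conditions, with multiplier $2\lambda_I(x)$, of the relaxed problem that keeps only the constraints $I$ at time $k$. All other constraints, including those along the continuation, hold by continuity. Hence $\pi_k(x)=u_I(x)$ there, and the graph of $u_I$ is a piece of $\pi_k$.

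Fix $j$, and let $H\subset H_j$ be the affine hull of these pieces over all $I\ni j$. Consider the affine map $(x,u)\mapsto u-\pi_k^0(x)$ on $H$. It vanishes on the $(n-1)$-dimensional set $\{(x,\pi_k^0(x)):s_j^k(x)=0\}$, which lies in the graph of $u_{\{j\}}$. Its image is therefore a linear subspace, and it contains $R_k^{-1}\im E_I^T$ for every $I\ni j$. Each facet of the polytope has at least $n\ge m$ neighboring facets, so (iii) shows that the image is $\R^m$. Thus $\dim H\ge n-1+m$, and $H=H_j$.

\emph{Step 3: the other conditions are generic.} Membership in $\cP$, (R3), (R4), and (R1) for $\hat z$ are each implied by the non-vanishing of a real-analytic function built from minors. For (R4) we use the analytic change of coordinates \eqref{eq:chol}. It suffices to check that none of these functions vanishes identically, since all the conditions then hold on a dense open subset of $\mathcal N$. For membership in $\cP$ and for (R3) this is clear.

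For (R1), choose affinely independent points $z_0,\dots,z_{n+m}$ and an affine map $f$ with $f(z_k)=x_{k+1}$ for $k<n+m$. Extend these points to a solution on $0,\dots,N$ and take it as the reference. Then $\hat z$ is this solution.

For (R4), take $M=I$, and let $B$ be $\diag(1,\dots,m)$ padded with zero rows. Let $Y$ be positive definite with no zero entry, and put $A=(I+BB^T)^{1/2}Y^{1/2}$. The two matrices in (R4) are $B^TB$ and $B^TYB$. A matrix commuting with the first is diagonal, and a diagonal matrix commuting with the second is scalar.
\end{proof}

\section{Side knowledge}

In \cite{ST}, side knowledge is a smooth function of the key. Theorem \ref{th:secrecy} lets us treat arbitrary side knowledge about the data. We regard $\wk\Omega$ as a point of the metric space of $\cC$-orbits of normal data, so that it is a random variable when $\Omega$ is random.

\begin{proposition}\label{prop:side}
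Let $\Omega$ and the side knowledge $Z$ have any joint distribution, and let $(U,V,\Pi)$ be independent of $(\Omega,Z)$. Under Algorithm \ref{alg}, the conditional distribution of $\Omega$ given $Z$ and the transcript equals its conditional distribution given $Z$ and $\wk\Omega$. Moreover, a cloud that sees the transcript of the protocol of \cite{ST}, for any rule of choosing $\psi$, can generate a transcript whose joint distribution with $(\Omega,Z)$ is that of Algorithm \ref{alg}.
\end{proposition}
\begin{proof}
By Theorem \ref{th:secrecy}, the distribution of the transcript given $(\Omega,Z)$ depends only on $\wk\Omega$. So the transcript is conditionally independent of $(\Omega,Z)$ given $\wk\Omega$. It also determines $\wk\Omega$, which proves the first claim. For the second, the cloud runs Algorithm \ref{alg} on $\psi_*\Omega\in\wk\Omega$ with fresh randomness.
\end{proof}

Every inference about $\Omega$ that is possible under Algorithm \ref{alg} is thus also possible under the protocol of \cite{ST}. The class $\wk\Omega$ may still be informative when combined with $Z$. For example, the recovery of the poles in \cite{HSSM} applies to both protocols.

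Two further scenarios are considered in \cite{ST}. In their Scenario 3 the cloud knows $\Sigma$. In their Scenario 2 it knows the sensors and actuators, and their protocol shows it $\Sigma$ up to a change of state coordinates. Let $\cK(A,B)$ be the group of keys that preserve $f$. The first formula of \cite[Proposition 4.3]{ST} can be written as
\[
\dim\cK(A,B)=m+\sum_{i,j=1}^m\max\{\kappa_i-\kappa_j+1,0\}\ge m(m+1).
\]

\begin{corollary}
Suppose that Algorithm \ref{alg} is used. If the cloud knows $\Sigma$, the quadruples consistent with this knowledge and with the transcript form a manifold of dimension
\[
\dim\cK(A,B)+(N+1)n+h+1-\delta(\Omega)\ \ge\ \frac{m(m+3)}2+(N+1)n+h.
\]
If $\Sigma$ is observable and is known only up to an affine change of state coordinates, the dimension is larger by $n(n+1)$.
\end{corollary}
\begin{proof}
Use the product coordinates from the proof of Theorem \ref{th:dim}. Fixing $\Sigma$ fixes $(C,d)$ and restricts $L$ to $\cK(A,B)$, while $\alpha$, $\Lambda$ and $(x_i^*)$ remain free. The stabilizer is unchanged, because its elements preserve $f$. This gives the formula. The inequality follows from $\delta(\Omega)\le1+m(m-1)/2$.

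A change of state coordinates $x\mapsto Px+a$ that fixes $\Sigma$ has $P=I$ by controllability. It then satisfies $(A-I)a=0$ and $Ca=0$, so $a=0$ by observability. Applying such changes of coordinates to the first manifold therefore defines an injective immersion of its product with a group of dimension $n(n+1)$. The image is the second set.
\end{proof}

For comparison, the uncertainty set of \cite{ST} in Scenario 3 is an orbit of the symmetry group of $\Sigma$, and has dimension at most $\dim\cK(A,B)$ \cite[Lemma 4.4]{ST}.

\section{Conclusion}

We determined the stabilizer left open in \cite{ST}, and with it the exact dimension of the uncertainty set created by isomorphisms. Normalizing the problem before randomizing it enlarges this set and makes its elements statistically indistinguishable, at the same order of cost. Among regular quadruples, no exact affine protocol achieves a higher dimension. This upper bound does not cover non-regular quadruples, or encodings that are nonlinear or raise the dimension. Our secrecy results assume exact arithmetic and a disturbance-free trajectory, and the information revealed by disturbances remains to be quantified.

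\end{document}
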